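# An Iterated Logarithm Bound on Hotelling's Statistic for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_1,\dots,Z_n$ be $\mathbb R^d$-valued increments which are carried by a stationary reversible Markov chain and change sign under time reversal. Let $Q_n$ be the squared norm of their sum, normalized by the matrix $\sum Z_iZ_i^{\top}$. We show, with no moment or mixing assumption, that
$$\forall n\ge 16\quad\forall x\ge 0\qquad \mathbb P\Big(Q_n>C\,(x+\ln\ln n)^{C}\Big)\le e^{-x},$$
where $C$ depends only on $d$. For $d\ge3$, we construct chains, depending on $n$, for which $Q_n\ge c\ln\ln n$ with probability tending to one. Thus the Eaton–Efron bound for independent symmetric vectors fails for reversible chains, but only by a power of $\ln\ln n$.

## 1 Introduction

Let $E$ be a standard Borel space. We call a probability measure $\rho$ on $E\times\mathbb R^d\times E$ *symmetric* if it is invariant under $(x,z,x')\mapsto(x',-z,x)$. Let $\pi$ be its first marginal. We draw $X_0$ from $\pi$, and then successively $(Z_i,X_i)$ from the conditional law $\rho(\,\cdot\,|X_{i-1})$. We call this process a *reversible chain*. The main example is $Z_i=f(X_{i-1},X_i)$, where $(X_i)$ is a stationary reversible Markov chain and $f$ is antisymmetric. When $E$ is a single point, the $Z_i$ are independent with a symmetric law. We set
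$$S_n=\sum_{i=1}^nZ_i,\qquad T_n=\sum_{i=1}^nZ_iZ_i^{\top},\qquad Q_n=\langle T_n^{-1}S_n,S_n\rangle,$$
where the inverse is taken on the range of $T_n$. Hotelling's statistic is $(n-1)Q_n/(n-Q_n)$. Our results are the following two theorems.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that every reversible chain satisfies*
$$\forall n\ge16\quad\forall x\ge0\qquad\mathbb P\Big(Q_n>C\,(x+\ln\ln n)^{C}\Big)\le e^{-x}.$$

**Theorem 2.** *Let $d\ge3$. There are a constant $c>0$ and, for each $n$, a reversible chain on a finite state space, such that*
$$\lim_{n\to\infty}\mathbb P\big(Q_n\ge c\ln\ln n\big)=1.$$

For $d\ge3$ and $n$ large, the supremum of $\mathbb E\,Q_n$ over all reversible chains therefore lies between $c\ln\ln n$ and $C(\ln\ln n)^C$, for suitable constants. We do not determine the best exponent. The supremum is bounded for $d=1$ (proposition 3), and we do not know whether it is bounded for $d=2$.

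The starting point is the inequality of Cerf and Gorny [2]: if $\rho$ is a symmetric probability measure on $\mathbb R$, and if $\mu\neq\delta_0$ has a first moment, then the relative entropy satisfies
$$H(\mu|\rho)\ge\frac{\big(\int z\,d\mu\big)^2}{2\int z^2\,d\mu}.$$
It comes from their model of self-organized criticality [3, 7], whose interaction is $Q_n/2$. Symmetry takes the place of integrability, and the bound is free of $\rho$. Theorem 1 gives a pathwise bound with the same two properties. If $\rho_n$ is the law of $n\ge16$ steps of a reversible chain and $\mu$ is any law of $n$ steps, then
$$H(\mu|\rho_n)\ge\frac12\int\Big(\frac{Q_n}{C}\Big)^{1/C}d\mu-\frac12\ln\ln n-\ln2 .$$
Indeed, $\Phi=\frac12\big((Q_n/C)^{1/C}-\ln\ln n\big)$ satisfies $\int e^\Phi d\rho_n\le2$, and $H(\mu|\rho_n)\ge\int\Phi\,d\mu-\ln\int e^\Phi d\rho_n$. By theorem 2, the term $\ln\ln n$ cannot be replaced by a constant when $d\ge3$.

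The closest earlier results are of two kinds. For independent symmetric vectors, Efron [6] and Eaton and Efron [5] bounded $Q_n$ by conditioning on everything but the signs. Pinelis [11] obtained in this setting
$$\mathbb P(Q_n\ge x)\le\frac{2e^3}9\,\mathbb P(\chi^2_d\ge x).$$
Recent results on independent vectors without symmetry are in [8, 12]. In a reversible chain, the signs cannot be changed one at a time.

For conditionally symmetric martingale differences and a fixed positive definite matrix $V$, the method of mixtures [1, 4] gives, with probability at least $1-e^{-x}$,
$$\langle(V+T_n)^{-1}S_n,S_n\rangle\le2x+\ln\det(\mathrm{Id}+V^{-1}T_n).$$
There is no analogue of theorem 1 for martingales, because of the binary search familiar in online learning. With independent signs $\varepsilon_i$, take $Z_i=\varepsilon_i\Gamma^i(1,\sum_{j<i}\varepsilon_j\Gamma^{-j})$ and $\theta=(\sum_{j\le n}\varepsilon_j\Gamma^{-j},-1)$. As $\Gamma\to\infty$, every $\langle\theta,Z_i\rangle$ tends to $1$, so $Q_n$ tends to its maximal value $n$.

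Section 2 contains the proof of theorem 1. The symmetrization of [2] first gives a bound which is a power of $\ln n$. We then construct random clocks which cut the significant part of the path into a polylogarithmic number of blocks, and we apply the first bound to the chain of blocks. The significant part is selected by the whole path, and the main difficulty is to control the bias due to this selection. Theorem 2 is proved in section 3.

## 2 Proof of theorem 1

### 2.1 Notation and reductions

The letter $C$ denotes constants which depend only on $d$. For an interval of integers $I=\,]a,b]$, we write
$$S_I=\sum_{i\in I}Z_i,\qquad T_I=\sum_{i\in I}Z_iZ_i^\top,\qquad\|\theta\|_I^2=\langle\theta,T_I\theta\rangle,$$
$$Q(I)=\sup_{\theta}\big\{2\langle\theta,S_I\rangle-\|\theta\|_I^2\big\}=\sup\big\{\langle\theta,S_I\rangle^2:\|\theta\|_I\le1\big\}.$$
The function $Q$ is subadditive. Cutting $]0,n]$ at a uniform point and using stationarity, we get
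$$\forall t\ge0\qquad\mathbb P(Q_n>2t)\le\frac2{n+1}\sum_{j=1}^n\mathbb P(Q_j>t).\tag{1}$$

We identify $\mathbb R^k$ with the span of the first $k$ basis vectors $\mathbf e_1,\dots,\mathbf e_k$, and we set
$$D_k(\theta,I)=\min_{\eta\in\mathbb R^k}\|\theta-\eta\|_I,\qquad R_k(I)=D_{k-1}(\mathbf e_k,I)^2.$$
The function $R_k$ is nondecreasing and superadditive. When $k$ is fixed, $\theta_I$ denotes a minimizer of $\|\cdot\|_I$ on $\mathbf e_k+\mathbb R^{k-1}$, so that
$$\forall s\in\mathbb R\quad\forall\eta\in\mathbb R^{k-1}\qquad\|s\theta_I+\eta\|_I^2=s^2R_k(I)+\|\eta\|_I^2.\tag{2}$$

We may suppose that $E$ is finite and $\pi>0$. Indeed, take increasing finite partitions which generate the $\sigma$-field of $E$, and let $\Pi_j$ be the associated conditional expectations in $\mathrm L^2(\pi)$. The characteristic function of $(Z_1,\dots,Z_n)$ is $\langle1,P_{u_1}\cdots P_{u_n}1\rangle$, where $P_u\phi(x)=\mathbb E_x[e^{i\langle u,Z_1\rangle}\phi(X_1)]$. Projecting $\rho$ on the $j$-th partition preserves its symmetry and replaces $P_u$ by $\Pi_jP_u\Pi_j$, which converges strongly to $P_u$. Hence the increments converge in law. Since $Q_n$ is lower semicontinuous, upper bounds on $\mathbb P(Q_n>t)$ pass to the limit.

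We extend the chain to negative times. The *forward* and *backward branches* at time $t$ are
$$(Z_{t+i},X_{t+i})_{i\ge1}\qquad\text{and}\qquad(-Z_{t+1-i},X_{t-i})_{i\ge1}.$$
Given $X_t=x$, they are independent with the same law $\mathbb P_x$.

For a nonempty set $A\subset E$, let $\mathbb P_A=\mathbb P(\,\cdot\,|X_0\in A)$, and let $\tau$ be the first time $t\ge1$ with $X_t\in A$. We discard the communicating classes which do not meet $A$. The visits to $A$ cut the time axis into *blocks* $(J_j)_{j\in\mathbb Z}$, with $J_1=\,]0,\tau]$. Let $Y_j$ be the state at the end of $J_j$. Under $\mathbb P_A$, the sequence of blocks is stationary and invariant under time reversal, and $(S_{J_j},Y_j)$ is again a reversible chain.

A *clock* is a function $\gamma:E\to[0,1]$. Given the chain, each time $t$ is independently declared a *tick* with probability $\gamma(X_t)$. Adding the indicator of a tick to the state produces a reversible chain, in which the ticks are the visits to a set.

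### 2.2 A logarithmic bound

The first step combines the symmetrization of [2] with the classical comparison between a resolvent and that of its symmetric part (see [9]).

**Proposition 3.** *If $d=1$, then $\mathbb P(Q_n>t)\le17\,e^{-t/11}$ for all $n\ge1$ and $t\ge0$.*

**Proof.** For $s\in\mathbb R$, consider the operators on $\mathrm L^2(\pi)$ given by
$$K\phi(x)=\mathbb E_x\big[e^{sZ_1-s^2Z_1^2}\phi(X_1)\big],\qquad K_0\phi(x)=\mathbb E_x\big[e^{-s^2Z_1^2/2}\phi(X_1)\big].$$
The second one is a self-adjoint contraction. The symmetry of $\rho$ and the inequality $\cosh u\le e^{u^2/2}$ give
$$\forall\phi\ge0\qquad\langle\phi,K\phi\rangle=\int\phi(x)\phi(x')\cosh(sz)\,e^{-s^2z^2}d\rho\le\langle\phi,K_0\phi\rangle.$$
By the Perron–Frobenius theorem, $K$ has spectral radius at most $1$. Put $\kappa=n/(n+1)$, $\phi=(1-\kappa K)^{-1}1\ge0$ and $\phi_0=(1-\kappa K_0)^{-1}1$. Then
$$0\le\langle\phi-\phi_0,(1-\kappa K_0)(\phi-\phi_0)\rangle\le\langle\phi_0,1\rangle-\langle\phi,1\rangle.$$
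Let $N$ be independent of the chain, with $\mathbb P(N=j)=(1-\kappa)\kappa^j$ for $j\ge0$. The last inequality, used for $s$ and $-s$, yields
$$\mathbb E\big[(\cosh(sS_N)-1)e^{-s^2T_N}\big]\le\mathbb E\big[e^{-s^2T_N/2}-e^{-s^2T_N}\big].$$
We integrate with respect to $ds/s$ on $]0,+\infty[$. The right side gives at most $\frac12\ln2$. On the left, the integrand is nonnegative, and it is at least $\frac12e^{3Q_N/16}-1$ when $sT_N/|S_N|\in[1/4,1/2]$. Hence $\mathbb E\,e^{3Q_N/16}\le3$. Since $\kappa^n\ge1/e$, we conclude with (1). ∎

We pass to higher dimensions by a dyadic decomposition in the manner of Rademacher and Menshov.

**Proposition 4.** *Let $n\ge3$ and $L\ge\ln n$. For any reversible chain and any nonempty $A\subset E$,*
$$\mathbb P\Big(\max_{I\subset]0,n]}Q(I)>CL^{2d+1}\Big)\le e^{-L},\qquad\mathbb P_A\Big(\tau\le n,\ \max_{I\subset]0,\tau]}Q(I)>CL^{2d+1}\Big)\le e^{-L}.$$

**Proof.** For the first bound, we may take $n$ to be a power of $2$. Let $q_k$ be the maximum, over the dyadic intervals, of the statistic $Q$ built from the first $k$ coordinates, with $q_0=0$. Fix $k$ and put $G(I)=\langle\theta_I,S_I\rangle$. By (2), adding the $k$-th coordinate increases the statistic of $I$ by $G(I)^2/R_k(I)$, with the convention $0/0=0$.

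For a dyadic interval $I$ with halves $I',I''$, define
$$F(I)=G(I)-G(I')-G(I''),\qquad\Delta(I)=R_k(I)-R_k(I')-R_k(I'').$$
For a singleton, define $F=G$ and $\Delta=R_k=F^2$. The vectors $\theta_I-\theta_{I'}$ and $\theta_I-\theta_{I''}$ belong to $\mathbb R^{k-1}$, and (2) gives
$$\|\theta_I-\theta_{I'}\|_{I'}^2+\|\theta_I-\theta_{I''}\|_{I''}^2=\Delta(I).$$
Therefore $F(I)^2\le(1+2q_{k-1})\Delta(I)$ in all cases.

Reversing the path on $I$ changes the sign of $F(I)$. So the values of $F$ on the dyadic intervals of a given length are the increments of a one-dimensional reversible chain. We apply proposition 3 and a union bound. With probability at least $1-e^{-L}$, for every $k$, every dyadic $I_0$ and every length $2^j$,
$$\Big(\sum_{I\subset I_0,\,|I|=2^j}F(I)\Big)^2\le CL\sum_{I\subset I_0,\,|I|=2^j}F(I)^2.$$
Summed over all dyadic $I\subset I_0$, the quantities $F$ and $\Delta$ give $G(I_0)$ and $R_k(I_0)$. There are at most $CL$ lengths, so $q_k\le q_{k-1}+CL^2(1+2q_{k-1})$, and $q_d\le CL^{2d}$. Every interval is a disjoint union of at most $CL$ dyadic ones, and the first bound follows.

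For the second bound, put $\phi=1$ on $A$ and $\phi(x)=\mathbb E_xe^{-\tau/n}$ elsewhere. Let $\widetilde\rho$ be the symmetric probability measure proportional to $\phi(x)\phi(x')\rho$. The law of the first block under $\widetilde{\mathbb P}_A$ has density $e^{-\tau/n}/\mathcal Z$ with respect to its law under $\mathbb P_A$, where $\mathcal Z$ is a normalization. Kac's formula gives
$$\frac1{\widetilde\pi(A)}=\widetilde{\mathbb E}_A\tau\le\frac n{e\mathcal Z}.$$
The second probability is thus at most $n$ times the first one, computed for $\widetilde\rho$. We use the first bound with $2L$ in place of $L$. ∎

### 2.3 A counting lemma

This subsection is deterministic. We allow $T_I=\sum_{i\in I}U_i$, where $(U_i)_{i\in\mathbb Z}$ are arbitrary positive semidefinite matrices. For $W\subset I$, let
$$\lambda_k(W,I)=\max\big\{\|\theta\|_W^2:\theta\in\mathbb R^k,\ \|\theta\|_I\le1\big\}.$$
This quantity is nonincreasing in $I$. It is at most $\operatorname{tr}(T_I^{-1}T_W)$, so its sum over disjoint intervals $W\subset I$ is at most $d$.

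Fix integers $w\ge1$, $h\ge0$ and a number $c\in\,]0,1]$, and put $c_k=16^{k-d}c$. The *right type* of a time $t$ is the vector $(m_1,\dots,m_d)$, where $m_k$ is the largest $m\in\{0,\dots,h\}$ such that
$$\lambda_k\big(\,]t,t+w],\ ]t,t+2^mw]\,\big)\ge c_k,$$
and $m_k=-1$ if there is none. The *left type* is defined by reversing time. A type is *exposed* if $m_d=h$.

**Lemma 5.** *Let $\mathcal T$ be a set of times at mutual distances at least $w$, whose left and right types are all equal to one exposed type. Every half-open interval of length $2^{h+1}w$ contains at most $Cc^{-2d}$ points of $\mathcal T$.*

**Proof.** Put $m_0=-1$. Let $N_k$ be the largest number of points of $\mathcal T$ in a half-open interval of length $2^{m_k+1}w$. Since $N_0\le1$, it suffices to prove that $N_k\le Cc^{-2}N_{k-1}$.

Consider points $t_1<\dots<t_p$ of $\mathcal T$, with $p\ge2$, such that
$$t_p-t_1<2^{m_k}w,\qquad t_{j+1}-t_j\ge2^{m_{k-1}+1}w .$$
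By a greedy covering, we only need to show that $p\le Cc^{-2}$.

Let $I_j=\,]t_1,t_j]$ for $j\ge2$, and let $W$ consist of either the first $w$ or the last $w$ points of $I_j$. The definition of the types gives $\lambda_k(W,I_j)\ge c_k$ and $\lambda_{k-1}(W,I_j)\le c_k/16$. Decomposing a maximizer for $\lambda_k$ as in (2), we obtain
$$\|\theta_{I_j}\|_W\ge\tfrac34\sqrt{c_kR_k(I_j)}>0.\tag{3}$$
For the last $w$ points of $I_{j+1}$, which lie outside $I_j$, this gives
$$R_k(I_j)\le(1-c_k/2)R_k(I_{j+1}).$$
Now take $W=\,]t_1,t_1+w]$. The vector $\eta=\theta_{I_p}-\theta_{I_2}\in\mathbb R^{k-1}$ satisfies $\|\eta\|_{I_2}^2\le R_k(I_p)$ by (2). Thus $\|\eta\|_W\le\frac14\sqrt{c_kR_k(I_p)}$, and (3) yields
$$R_k(I_2)\ge\|\theta_{I_2}\|_W^2\ge\tfrac14c_kR_k(I_p).$$
Consequently $c_k/4\le(1-c_k/2)^{p-2}$, which bounds $p$ as required. ∎

### 2.4 Covered blocks

We work under $\mathbb P_A$ and we fix $r=2^h$ with $h\ge1$. The block $J_j$ is *covered* if, in the sense of quadratic forms,
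$$T_{J_j}\le\sum_{i=j-r}^{j-1}T_{J_i}\qquad\text{and}\qquad T_{J_j}\le\sum_{i=j+1}^{j+r}T_{J_i}.$$

**Lemma 6.** *With probability at least $1-Ce^{-r/4}$, at most $Cr^{15/4}$ of the blocks $J_1,\dots,J_{r^4}$ are not covered.*

**Proof.** We use the types associated with $U_j=T_{J_j}$, $w=1$ and $c=1/2$. If the second inequality above fails, the right type of $j-1$ is exposed. Fix an exposed type, and let $\xi_t^+$ and $\xi_t^-$ be the indicators that it is the right type and the left type of $t$. By reversibility, there is a function $p_t=p(Y_t)$ which is both the conditional mean of $\xi_t^+$ given the past and that of $\xi_t^-$ given the future. Consider the following sums over $0\le t<r^4$:
$$\sum(\xi_t^+-p_t),\qquad\sum p_t(\xi_t^+-p_t),\qquad\sum\xi_t^+(\xi_t^--p_t).$$
On each residue class modulo $r$, the first two are martingales and the third is a backward martingale. By Azuma's inequality, the three sums are at most $r^3$ in absolute value, except with probability $6re^{-r/2}$.

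Lemma 5 gives $\sum\xi_t^+\xi_t^-\le Cr^3$. Hence $\sum p_t^2\le Cr^3$, and the Cauchy–Schwarz inequality gives $\sum\xi_t^+\le Cr^{7/2}$. We sum over the at most $(h+2)^d$ types. The first inequality is treated by time reversal. ∎

The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng [10], with a different truncation in each direction.

**Lemma 7.** *Let $y\ge\max(1,\ln r)$. For each $j$, with probability at least $1-e^{-y}$, either $J_j$ is not covered or*
$$\forall\theta\in\mathbb R^d\qquad\langle\theta,S_{J_j}\rangle^2\le Cy^2\Big(\|\theta\|_{J_j}^2+\frac1r\sum_{|i-j|\le r}\|\theta\|_{J_i}^2\Big).\tag{4}$$

**Proof.** We take $J=J_1=\,]0,\tau]$. For a positive semidefinite matrix $\Gamma\ne0$, put $|\theta|_\Gamma^2=\langle\theta,\Gamma\theta\rangle$ and $\mathcal E=\{z:zz^\top\le\Gamma\}$. Let $\psi(z)$ be equal to $\langle\Gamma^{-1}z,z\rangle$ on $\mathcal E$ and to $1$ elsewhere. Define
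$$\beta_\Gamma(x)=\mathbb E_x[Z_1\mathbf 1_{\mathcal E}(Z_1)],\qquad\chi_\Gamma(x)=\mathbb E_x\psi(Z_1).$$
If $|\theta|_\Gamma\le1$, the function $f(z)=\langle\theta,z\rangle\mathbf 1_{\mathcal E}(z)$ satisfies $f^2\le\psi\le1$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E_x\,e^{(f(Z_1)-\psi(Z_1))/8}\le\exp\Big(\tfrac18\langle\theta,\beta_\Gamma(x)\rangle-\tfrac1{16}\chi_\Gamma(x)\Big).$$
We apply the maximal inequality to the resulting supermartingales, with $\pm\theta$ running over a $\Gamma$-orthonormal basis of the range of $\Gamma$. If $T_J\le\Gamma$, all the increments of $J$ lie in $\mathcal E$ and $\sum_{i\in J}\psi(Z_i)\le d$. So for $y'\ge1$, except with probability $2de^{-y'}$, the inequality $T_J\le\Gamma$ implies
$$\sum_{0\le i<\tau}\chi_\Gamma(X_i)\le Cy',\qquad\forall\theta\quad\Big|\Big\langle\theta,S_J-\sum_{0\le i<\tau}\beta_\Gamma(X_i)\Big\rangle\Big|\le Cy'|\theta|_\Gamma.\tag{5}$$

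Let $T_-$ and $T_+$ be the two sums in the definition of a covered block. If $J$ is covered and one of them vanishes, then $S_J=0$. Otherwise, there is a family of at most $(Cr)^{d^2}$ matrices $\Gamma$, determined by $T_-$, such that every $0\le T\le T_-$ satisfies $T\le\Gamma\le T+T_-/r$ for one of them. This family depends only on the past. A union bound with $y'=Cy$ shows that, except with probability $e^{-y}/2$, a covered block satisfies (5) for some $\Gamma\le T_J+T_-/r$.

By time reversal, with the same exceptional probability, there is also $\Gamma'\le T_J+T_+/r$ such that
$$\sum_{0<i\le\tau}\chi_{\Gamma'}(X_i)\le Cy,\qquad\forall\theta\quad\Big|\Big\langle\theta,S_J+\sum_{0<i\le\tau}\beta_{\Gamma'}(X_i)\Big\rangle\Big|\le Cy|\theta|_{\Gamma'}.$$
We add the two estimates. The boundary terms are at most $|\theta|_\Gamma+|\theta|_{\Gamma'}$. For the interior terms, we have
$$|\langle\theta,\beta_\Gamma-\beta_{\Gamma'}\rangle|\le|\theta|_\Gamma\,\chi_{\Gamma'}+|\theta|_{\Gamma'}\,\chi_\Gamma .$$
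Hence $|\langle\theta,S_J\rangle|\le Cy(|\theta|_\Gamma+|\theta|_{\Gamma'})$, which implies (4). ∎

### 2.5 Clocks and anchors

We fix $A$, $n\ge16$, $k\in\{1,\dots,d\}$, and integers $M\ge\ln n$ and $g\ge2$. We write $R=R_k$. For $\sigma\in2^{\mathbb Z}$, an interval $W$ is *$\sigma$-large* if $R(W)\ge\sigma$, and *$\sigma$-small* otherwise. The *greedy times* from $t_0$ are defined by taking for $t_{i+1}$ the first time such that $]t_i,t_{i+1}]$ is large. Every large interval located after $t_0$ contains a greedy time.

Let $j^*$ be the smallest integer with $2^{2^{j^*}}\ge n$. For $0\le j\le j^*$, put
$$\varepsilon_j=2^{-2^j},\qquad\nu_j=4M/\varepsilon_j.$$
We shall use clocks $\gamma_{\sigma,j}$ which vanish on $A$, and whose ticks are drawn independently given the chain. An interval $]a,b]$ is *$(\sigma,j)$-regular* if:

- $[a,b]$ contains at most $\nu_j$ ticks of $\gamma_{\sigma,j}$;
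- every subinterval $]a',b']$ containing $g$ disjoint $\sigma$-large intervals has a tick in $]a',b'[$.

We take $\gamma_{\sigma,j^*}=1$ outside $A$. When $\tau\le n$, all subintervals of $]0,\tau]$ are then $(\sigma,j^*)$-regular.

**Lemma 8.** *For $j<j^*$, the clock $\gamma_{\sigma,j}$ can be chosen so that, for all $x\notin A$,*
$$\mathbb P_x\big(\exists t<\tau:\ R(]0,t])\le M\sigma\ \text{ and }\ ]0,t]\text{ is not }(\sigma,j)\text{-regular}\big)\le\delta_j:=e^{-M}+M\varepsilon_j^{g-1}.$$

**Proof.** For $\gamma\in[0,1]^{E\setminus A}$, let $\zeta$ be the first positive time which is a tick or a visit to $A$. Put $p_\gamma(x)=\mathbb P_x(R(]0,\zeta])\ge\sigma)$. This is continuous in $\gamma$, because $\tau$ is finite. By Brouwer's theorem, the map $\gamma\mapsto\min(1,\max(0,\gamma+p_\gamma-\varepsilon_j))$ has a fixed point. It satisfies
$$\gamma(x)>0\ \Rightarrow\ p_\gamma(x)\ge\varepsilon_j,\qquad\gamma(x)<1\ \Rightarrow\ p_\gamma(x)\le\varepsilon_j.$$
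If $R(]0,t])\le M\sigma$, then $]0,t]$ contains at most $M$ disjoint large intervals. The stretch from a tick to the next tick or visit to $A$ is large with conditional probability at least $\varepsilon_j$. So the probability of having too many ticks is at most $\mathbb P(\mathrm{Bin}(\nu_j,\varepsilon_j)\le M)\le e^{-M}$.

If the second condition of regularity fails, there is $1\le i\le M$ such that the greedy times from $0$ satisfy $t_{i+g-1}<\tau$ and $[t_i,t_{i+g-1}[$ has no tick. Each greedy step $[t_l,t_{l+1}[$ is completed before $\tau$ without a tick with conditional probability at most $(1-\gamma)p_\gamma\le\varepsilon_j$. This gives the second term. ∎

Consider a branch stopped on hitting $A$, and denote its length by $\tau$. It is a *$(\sigma,j)$-anchor* if $\tau\le n$ and it begins with three consecutive $\sigma$-large intervals $W_1,W_2,W_3$ such that $W_1$ contains at most $\nu_j$ ticks of $\gamma_{\sigma,j}$ and
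$$R(W_1\cup W_2\cup W_3)\le M\sigma,\qquad\lambda_d(W_i,]0,\tau])\ge1/M\quad(i=1,3).$$
Let $a_{\sigma,j}(x)$ be the probability of this event under $\mathbb P_x$. The next lemma is the one which controls the selection bias.

**Lemma 9.** *For $0\le j\le j^*$,*
$$\Sigma_j:=\frac1{\pi(A)}\sum_{\sigma}\sum_{x\notin A}\pi(x)\,\gamma_{\sigma,j}(x)\,a_{\sigma,j}(x)^2\le\nu_jM^C.$$

**Proof.** We classify anchors by two data. The first is the power of two $w$ with $w/2<|W_1|\le w$. The second is the right type of time $0$ for this $w$, with $c=1/M$ and $n\le2^h<2n$, the increments after $\tau$ being replaced by zero. This type is exposed. There are at most $(C\ln n)^{d+1}\le M^C$ classes, so by the Cauchy–Schwarz inequality it suffices to treat one class.

By stationarity and the conditional independence of the two branches, the corresponding sum is a mean under $\mathbb P_A$. It counts the pairs $(\sigma,t)$ such that $t\in\,]0,\tau[$ is a tick of $\gamma_{\sigma,j}$ and both branches at $t$ are anchors of this class. We bound their number deterministically.

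If there is such a pair, then $\tau\le2n$. We apply lemma 5 to the increments of $]0,\tau]$, extended by zero. The times $t$ are covered by $CM^{2d}$ half-open intervals of length $w/2$. Consider one of them, and let $t^*$ be the last such time in it.

Take two pairs $(\sigma,t)$ and $(\sigma',t')$ with times in this interval and $\sigma'>M\sigma$. Denote their forward intervals by $W_i$ and $W_i'$. The interval $W_2'$ begins after $t$. It is not contained in $W_1\cup W_2\cup W_3$, because $R(W_2')>M\sigma$. It therefore ends after $W_3$, so $W_3$ and $W_3'$ are disjoint.

Moreover, each interval $W_3$ lies in $]t^*,\tau]$ and satisfies $\lambda_d(W_3,]t^*,\tau])\ge1/M$. At most $dM$ of them can be disjoint. So at most $dM(1+\log_2M)$ values of $\sigma$ occur. For each value there are at most $\nu_j+1$ times, by the bound on the ticks in $W_1$. ∎

An interval $]t,t']$ with $0<t<t'<\tau$ is *$(\sigma,j)$-anchored* if:

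- $t$ and $t'$ are ticks of $\gamma_{\sigma,j}$, and $]t,t']$ contains at most $\nu_j$ ticks;
- the backward branch at $t$ and the forward branch at $t'$ are $(\sigma,j)$-anchors.

Fix $j$, and let $B_\sigma$ be the set of extended states at which $\gamma_{\sigma,j}$ ticks. We ignore the values of $\sigma$ with $\pi(B_\sigma)=0$. Let $\mathcal B_\sigma$ be a property of the states, increments and ticks from time $t$ to time $t'$. We shift $t$ to the origin and apply the Markov property at both ends. This gives
$$\begin{aligned}&\mathbb P_A\big(\text{for some }\sigma,\text{ a }(\sigma,j)\text{-anchored interval satisfies }\mathcal B_\sigma\big)\\&\qquad\le\sum_{i=1}^{\nu_j}\sum_\sigma\frac{\pi(B_\sigma)}{\pi(A)}\,\mathbb E_{B_\sigma}\big[a_{\sigma,j}(Y_0)\,a_{\sigma,j}(Y_i)\,;\ J_1\cup\dots\cup J_i\text{ satisfies }\mathcal B_\sigma\big],\end{aligned}\tag{6}$$
where the blocks on the right are those of $B_\sigma$. By stationarity of the blocks, we also have
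$$\forall i\qquad\sum_\sigma\frac{\pi(B_\sigma)}{\pi(A)}\,\mathbb E_{B_\sigma}\big[a_{\sigma,j}(Y_i)^2\big]=\Sigma_j.\tag{7}$$

### 2.6 The induction

**Proposition 10.** *There are constants $b_0,\dots,b_d\ge2$, depending only on $d$, with the following property. Let $n\ge16$, and call a block $J$ "$(k,y)$-good" if, for all $\theta\in\mathbb R^d$ and all intervals $I\subset J$,*
$$\|\theta\|_J\le1,\quad D_k(\theta,I)\le(y\ln n)^{-b_k}\quad\Longrightarrow\quad|\langle\theta,S_I\rangle|\le y^{b_k}.$$
*For every reversible chain, every nonempty $A\subset E$ and every $y\ge\max(b_k,\ln\ln n)$,*
$$\mathbb P_A\big(\tau\le n\ \text{ and }\ ]0,\tau]\text{ is not }(k,y)\text{-good}\big)\le e^{-y}.$$

**Proof.** Put $L=y\ln n$. Since $D_0(\theta,I)=\|\theta\|_I$, the case $k=0$ follows from proposition 4.

Let $k\ge1$, and suppose that the result holds for $k-1$ with $b=b_{k-1}$. We assume throughout that $y$ is large enough in terms of $d$ and $b$. Let $r$ be the smallest power of $2$ with $r\ge L^{16(d+b)+8}$. We use the clocks of subsection 2.5 with
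$$M=r^4/8,\qquad g=\lceil y^2\rceil .$$
Thus $\nu_0=r^4$. Since $y\ge\ln\ln n$, both $\ln M$ and $j^*$ are $O(y)$. We first remove four events.

*First event.* We remove the event that $\tau\le n$ and $]0,\tau]$ is not $(k-1,y^2)$-good. Its probability is at most $e^{-y^2}$.

*Second event.* We remove the event that, for some $\sigma$ and some $j<j^*$, a $(\sigma,j+1)$-anchored interval with $R\le M\sigma$ is not $(\sigma,j)$-regular. We apply (6), including in $\mathcal B_\sigma$ the requirement that the path avoids $A$. By the Cauchy–Schwarz inequality, (7) and lemmas 8 and 9, the probability is at most
$$\sum_{j<j^*}\nu_{j+1}\Sigma_{j+1}\sqrt{\delta_j}\le M^C\sum_{j<j^*}\varepsilon_j^{-4}\sqrt{\delta_j}\le M^Cj^*\big(n^4e^{-M/2}+2^{-(g-9)/2}\big).$$

*Third event.* Put $\Lambda=e^{y^2/4}$ and $a=a_{\sigma,0}$. We remove the event that, for some $\sigma$, the values of $a$ at the two ends of a $(\sigma,0)$-anchored interval differ by a factor larger than $\Lambda$. In this case their product is at most the sum of their squares divided by $\Lambda$. By (6) and (7), the probability is at most $2\nu_0\Sigma_0/\Lambda$.

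*Fourth event.* Call a sequence of blocks $J_1,\dots,J_i$, with $i\le r^4$, *typical* if it has the following three properties.

1. For all $\theta$, we have $\big\langle\theta,\sum_jS_{J_j}\big\rangle^2\le Cy^{4d+2}\sum_j\langle\theta,S_{J_j}\rangle^2$.
2. Each block of length at most $n$ is $(k-1,y^2)$-good and satisfies $Q(J_j)\le CL^{4d+2}$.
3. All but at most $Cr^{15/4}$ indices $j$ satisfy both $r<j\le i-r$ and (4), with $y^2$ in place of $y$.

For the blocks of any set $B$, the probability under $\mathbb P_B$ that the first $i$ blocks are not typical is at most $\delta=Cr^4e^{-y^2}$. Indeed, property 1 is proposition 4 for the chain of blocks, with parameter $y^2\ge\ln r^4$. Property 2 comes from the induction hypothesis and from proposition 4 with parameter $L^2$. Property 3 comes from lemmas 6 and 7.

We remove the event that, for some $\sigma$, the ticks of a $(\sigma,0)$-anchored interval cut it into a sequence of blocks which is not typical, while
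$$a(Y_0)\,a(Y_i)\le\Lambda^2\min_{0\le l\le i}a(Y_l)^2 .$$
To estimate its probability, put $B_{\sigma,\alpha}=B_\sigma\cap\{a\ge\alpha\}$. When $Y_0,\dots,Y_i$ belong to $B_{\sigma,\alpha}$, the first $i$ blocks of $B_\sigma$ are also the first $i$ blocks of $B_{\sigma,\alpha}$. Therefore
$$\pi(B_\sigma)\,\mathbb E_{B_\sigma}\Big[\min_{l\le i}a(Y_l)^2;\text{ not typical}\Big]\le\delta\int_0^\infty2\alpha\,\pi(B_{\sigma,\alpha})\,d\alpha=\delta\,\pi(B_\sigma)\,\mathbb E_{B_\sigma}\big[a(Y_0)^2\big].$$
By (6) and (7), the fourth event has probability at most $\nu_0\Sigma_0\Lambda^2\delta$.

Since $\ln M=O(y)$ and $M\ge L^3$, the four probabilities add up to less than $e^{-y}$. From now on, $\tau\le n$ and none of the four events occurs.

*Choice of the scale.* Let $\|\theta\|_{]0,\tau]}\le1$, and let $I\subset\,]0,\tau]$ satisfy $D_k(\theta,I)\le1/M$. Denote by $s$ the $k$-th coordinate of a vector of $\mathbb R^k$ which realizes this distance. Then
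$$\forall W\subset I\qquad\big|D_{k-1}(\theta,W)-|s|\sqrt{R(W)}\big|\le1/M .$$
If $s=0$, the removal of the first event gives $|\langle\theta,S_I\rangle|\le y^{2b}$. Otherwise we choose $\sigma\in2^{\mathbb Z}$ with $4/M\le s^2\sigma<8/M$. Then $R(I)\le M\sigma$, and for $W\subset I$,
$$W\text{ large}\ \Rightarrow\ \|\theta\|_W^2\ge1/M,\qquad W\text{ small}\ \Rightarrow\ D_{k-1}(\theta,W)\le4M^{-1/2}.\tag{8}$$

Put $u_0=4L^{2b}M^{-1/2}\le1$. Let $J$ be a $(k-1,y^2)$-good block, and suppose that $W\subset I\cap J$ does not contain $p$ disjoint large intervals. The greedy times split $W$ into at most $p$ small intervals and $p$ singletons. Applying the goodness of $J$ to $\theta/\max(u_0,\|\theta\|_J)$ on each small interval, we obtain
$$|\langle\theta,S_W\rangle|\le2p\,y^{2b}\max(u_0,\|\theta\|_J).\tag{9}$$

*Slowing down the clock.* We start with $I_{j^*}=I$. Suppose that $I_j\subset I$ is $(\sigma,j)$-regular, where $j\ge0$. If $I_j$ does not contain $2g+6$ disjoint large intervals, we discard it and stop.

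Otherwise, by regularity, there is a tick $t$ of $\gamma_{\sigma,j}$ strictly between the third and the $(g+3)$-th greedy times from the left end of $I_j$. We choose a tick $t'>t$ in the same way from the right end. We set $I_{j-1}=\,]t,t']$ and we discard the two end pieces.

Each tick of $[t,t']$ has three consecutive large intervals on either side of it within $I_j$. By (8) and the regularity of $I_j$, any two of these ticks delimit a $(\sigma,j)$-anchored interval. If $j\ge1$, the removal of the second event ensures that $I_{j-1}$ is $(\sigma,j-1)$-regular, and we continue.

At most $2j^*+2$ intervals are discarded, and none of them contains $2g+6$ disjoint large intervals. By (9) with $J=\,]0,\tau]$, their total contribution to $|\langle\theta,S_I\rangle|$ is at most $Cy^{2b+3}$.

*The remaining interval.* If the procedure reaches $I_{-1}$, the ticks of $\gamma_{\sigma,0}$ cut this interval into blocks $J_1,\dots,J_i$, with $i\le r^4$. The removal of the third and fourth events ensures that this sequence is typical. By the regularity of $I_0$, no block contains $g$ disjoint large intervals. We split $\sum_j\langle\theta,S_{J_j}\rangle^2$ into three parts.

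- The blocks which satisfy the conditions in property 3 contribute at most $Cy^4$, by summing (4).
- The other blocks with $\|\theta\|_{J_j}\ge u_0$ contribute at most $Cy^{4b+4}$, by (9).
- The remaining blocks contribute at most $Cr^{15/4}L^{4d+2}u_0^2\le CL^{4d+4b+2}r^{-1/4}\le C$, by properties 2 and 3.

Property 1 now gives $\langle\theta,S_{I_{-1}}\rangle^2\le Cy^{4d+4b+6}$. In all cases,
$$|\langle\theta,S_I\rangle|\le Cy^{2d+2b+3}.$$
We finally choose $b_k$ so large that, for $y\ge b_k$, all the above requirements on $y$ hold, this bound is at most $y^{b_k}$, and $L^{-b_k}\le1/M$. ∎

We apply proposition 10 with $k=d$, taking for $A$ the ticks of the constant clock $1/(n+1)$. The time $\tau$ is then independent of the chain, and $\mathbb P_A(\tau=j)\ge1/(e(n+1))$ for $1\le j\le n$. Since $D_d=0$, inequality (1) gives
$$\forall y\ge\max(b_d,\ln\ln n)\qquad\mathbb P\big(Q_n>2y^{2b_d}\big)\le2e^{1-y}.$$
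The choice $y=x+\ln\ln n+b_d+2$ proves theorem 1.

## 3 Proof of theorem 2

It suffices to take $d=3$. We construct increments whose linear combinations can isolate the interval between two random times. The first time is surrounded by many nested intervals, each of which offers an independent chance of an unusually fast climb. The second time locates a successful climb. All limits are taken as $n\to\infty$, and we set
$$B=e^{\sqrt{\ln n}},\qquad K=\Big\lfloor\tfrac12\sqrt{\ln n}\Big\rfloor,\qquad q=\Big\lfloor\tfrac14\log_3K\Big\rfloor .$$

*The base chain.* The state $V_t$ consists of digits $\xi_t^0,\dots,\xi_t^K\in\{1,\dots,n^3\}$ and heights $G_t^1,\dots,G_t^K\in\{0,\dots,q\}$.

At each step we draw a level $l\in\{0,\dots,K\}$ with $\mathbb P(l\ge k)=B^{-k}$, and we resample the digits $\xi^0,\dots,\xi^l$ uniformly. The heights evolve independently of the digits and of each other. From $0$, the chain $G^k$ moves to $1$ with probability $B^{-k}$, and otherwise stays. From a positive height, it moves down with probability $2/3$, and otherwise moves up, or stays if it is at $q$.

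The chain $V$ is reversible, and we start it from equilibrium. Detailed balance gives $\mathbb P(G_t^k\ne0)\le3B^{-k}$.

*The nested intervals.* With probability tending to one, no digit draws the same value twice up to time $n$. Let $I_{K+1}=\{1,\dots,n-1\}$, and let $I_k$ be the set of times in $I_{k+1}$ at which $\xi^k$ is maximal. These sets are then nested intervals, and $I_0$ is a single time $t_0$.

Call *$k$-epoch* the stretch between two consecutive draws of a level at least $k$. Its length is geometric with mean $B^k$. A $(k+1)$-epoch is a concatenation of independent $k$-epochs, whose number is independent of their contents. The digits select one of them uniformly, ties being broken at random, so the selected one has the law of a $k$-epoch.

At the top level, $N=nB^{-K}$ tends to infinity. With probability tending to one, $I_K$ is the epoch with the largest digit among the first $\lfloor N-N^{2/3}\rfloor$ $K$-epochs. Thus, outside an event of vanishing probability, the lengths $|I_k|$ all coincide with geometric variables of means $B^k$. A union bound and Markov's inequality show that, with probability tending to one,
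$$\forall k\le K\quad|I_k|\le2B^k\ln K,\qquad\#\big\{1\le k\le K:|I_k|\ge B^kK^{-1/4}\big\}\ge K/2 .$$

We condition on digits with these properties. The following three events then have probability tending to one.

**(a)** *Each $G^k$ vanishes on $I_{k-1}$ and at the first time of $I_k$.* The complement has probability at most $CK\ln K/B$.

**(b)** *Each $G^k$ is positive at no more than $C\ln K$ times of $I_k$.* There is an absolute constant $\lambda>0$ such that the time $\zeta$ spent in one excursion from $0$ satisfies $\mathbb Ee^{\lambda\zeta}\le2$. Starting from $0$, the exponential moment of order $\lambda$ of the total time is therefore at most $(1+B^{-k})^{|I_k|}\le K^2$. Markov's inequality and a union bound give the claim.

**(c)** *Some $G^k$ visits $q$ during $I_k$.* Suppose that $|I_k|\ge B^kK^{-1/4}$. With probability at least $cK^{-1/4}3^{-q}\ge cK^{-1/2}$, the chain $G^k$ leaves $0$ in the first half of $I_k$ and climbs straight to $q$. There are at least $K/2$ independent trials.

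*The two times.* Let $\ell(V_t)$ and $\ell'(V_t)$ be the lexicographic ranks, among all their possible values, of the words
$$(\xi_t^K,\dots,\xi_t^1,\xi_t^0)\qquad\text{and}\qquad\big(\xi_t^K,\mathbf 1_{\{G_t^K=q\}},\dots,\xi_t^1,\mathbf 1_{\{G_t^1=q\}},\xi_t^0\big).$$
On $\{1,\dots,n-1\}$, the first rank is maximal only at $t_0$, and the second one only at some time $t_1$. If $k$ is the largest index for which (c) holds, then $t_1\in I_k$ and $G_{t_1}^k=q$.

Put $\Phi(V_t)=\sum_{l=1}^Kn^lG_t^l$ and $f_i=\Phi(V_i)-\Phi(V_{i-1})$, and let $I=\,]\min(t_0,t_1),\max(t_0,t_1)]$. By (a), we have $\Phi(V_{t_0})=0$, and the heights of index larger than $k$ vanish on $I_k$. Together with (b), this gives
$$\Big|\sum_{i\in I}f_i\Big|\ge qn^k,\qquad\sum_{i\in I}f_i^2\le Cn^{2k}\ln K+Cn\cdot n^{2k-2}.$$
Consequently
$$\frac{\big(\sum_{i\in I}f_i\big)^2}{\sum_{i\in I}f_i^2}\ge\frac{q^2}{C\ln K}\ge2c\ln\ln n\tag{10}$$
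for an absolute constant $c>0$.

*The increments.* We use a lamplighter construction. Let $\omega$ and $\omega'$ be independent configurations which assign to each possible rank an independent uniform value in $\{1,\dots,n^3\}$. For $\Gamma>1$, put $F(\omega)=\sum_m\Gamma^m\omega(m)$. For a state $v$, denote by $\widehat v$ the triple formed by $v$, by $\omega$ with its entry $\ell(v)$ erased, and by $\omega'$ with its entry $\ell'(v)$ erased. With $\omega,\omega'$ independent of $(V_0,V_1)$, let $\rho$ be the law of
$$\Big(\widehat V_0,\ \ f_1\cdot\big(1,F(\omega),F(\omega')\big),\ \ \widehat V_1\Big).$$
This measure is symmetric. In the associated chain,
$$Z_i=f_i\cdot\big(1,F(\omega_i),F(\omega_i')\big),$$
where $\omega_{i+1}$ and $\omega_{i+1}'$ are obtained from $\omega_i$ and $\omega_i'$ by resampling the entries $\ell(V_i)$ and $\ell'(V_i)$.

For $1\le i\le n$, the entries of $\omega_i$ above $\ell(V_{t_0})$ are constant. The entry $\ell(V_{t_0})$ is resampled once, and it changes by an amount $\Delta$ which is nonzero with probability $1-n^{-3}$. Hence
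$$\lim_{\Gamma\to\infty}\frac{f_i\,\big(F(\omega_i)-F(\omega_1)\big)}{\Delta\,\Gamma^{\ell(V_{t_0})}}=f_i\,\mathbf 1_{\{i>t_0\}} .$$
The same holds for $\omega'$ and $t_1$. Taking the difference, we find random vectors $\theta_\Gamma\in\mathbb R^3$ such that $\langle\theta_\Gamma,Z_i\rangle$ tends to $f_i\mathbf 1_I(i)$ for all $1\le i\le n$. Therefore $\liminf_{\Gamma\to\infty}Q_n$ is at least the ratio in (10).

For a given $n$ there are finitely many outcomes, and their probabilities do not depend on $\Gamma$. We can thus fix $\Gamma$ so large that $Q_n\ge c\ln\ln n$ on the event considered above, whose probability tends to one. Theorem 2 follows.
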